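# Comparing scores by weighted areas under the ROC curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how smooth a weight must be if the best of several score functions is to be selected at a fast rate by its weighted area under the ROC curve. The error in estimating differences of weighted areas is bounded by a local Rademacher average, which does not involve the weight, plus a term measuring the roughness of the weight. For every weight of bounded variation this determines the minimax regret under a quadratic growth condition. For weights that are Lipschitz near the two endpoints, the rate $1/n$ is attainable if and only if the weight belongs to the Sobolev space $H^1$. No regularity is required of the score distributions.

## 1 Introduction

A weighted area under the ROC curve is usually computed in order to choose between score functions. The choice depends only on differences of areas. If two scores are similar, their estimation errors should largely cancel. For the ordinary AUC this cancellation underlies the paired comparison of diagnostic markers [7] and the fast learning rates of [5].

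Maurer and Pontil [17] bound the estimation error of weighted areas uniformly over a class of scores, assuming that the weight function $W$ is Lipschitz. Their bound contains a term of order at least $n^{-1/2}$, however small the class. At this order the role of smoothness is hard to see, because such rates are also known for the discontinuous weights of the partial AUC [20]. We therefore ask: *for which weights do the errors of similar scores cancel, and what is lost for the other weights?*

The answer is given by a number $\rho_m(W)$, which measures the mean square change of $W$ under the random displacement of ranks in a sample of $m$ negative instances. Theorem 2 bounds the error of a comparison by a Rademacher average plus $\rho_m(W)$ times the $L_2$-distance of the ROC curves. Theorems 3 and 4 show that, under a quadratic growth condition, the minimax regret for selecting among $N$ scores from $m$ negative and $n\le m$ positive instances has the order

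$$\frac{\ln N}{n}+\rho_m(W)^2 .$$

This holds for each individual weight of bounded variation, in a range of $N$ specified below, and empirical maximization attains it. Theorem 5 identifies a square integrable derivative as the condition for the rate $1/n$. Thus the Lipschitz condition is more than is needed, while no Hölder condition of order less than one suffices.

The upper bounds rest on a comparison inequality for maxima of monotone statistics (Theorem 6). It takes the place of the second-order Lipschitz condition in [17] and reduces the problem to a class whose members all rank the instances of each label in the same order.

### 1.1 Related work

Fast rates for the unweighted AUC are due to Clémençon, Lugosi and Vayatis [5], and our growth condition is a two-sample version of theirs. Clémençon and Vayatis [6] treat a local AUC and discuss the possibility of fast rates under regularity assumptions. Two-sample rank statistics are linearized uniformly in [4], for VC classes, twice differentiable generating functions and smooth score densities. Bounds of order $n^{-1/2}$ for the partial AUC are given in [20] and, for positive-unlabeled data, in [12].

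For Lipschitz L-statistics the symmetrization inequality of [16] can be localized, but it is centered at the mean of the estimator, and the Lipschitz constant multiplies the complexity. Rough weights are covered by the bound for the conditional value-at-risk in [13] and by uniform Wasserstein bounds ([3], [2]). These do not tend to zero when the class shrinks to a point. The effect of a jump in the weight on a single L-statistic goes back to Stigler [21]. None of these works determines how the attainable rate depends on the weight.

The quantity $\rho_m$ comes from Hájek's approximation of rank statistics [10], and we estimate it by a K-functional of Ditzian and Totik [8]. The linear algebra in the proof of Theorem 6 follows the proofs of skew set-pair inequalities ([9], [1], [19]). Rademacher averages with an offset are used in [14].

### 1.2 Notation

A weight is a measurable function $W:[0,1]\to[0,1]$ with $\bar W:=\int_0^1W>0$. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]$, and $\mathrm{Var}$ denotes the total variation of a function. We write

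$$\omega(W,t)^2=\sup_{0<s\le t}\int_0^{1-s}(W(u+s)-W(u))^2du,\qquad \mathcal D(W)=\int_0^1u(1-u)W'(u)^2du ,$$

where $\mathcal D(W)=\infty$ unless $W$ is locally absolutely continuous on $(0,1)$. The space $H^1$ consists of the functions with a square integrable weak derivative.

The quantile function of a distribution function $F$ is $Q(u)=\inf\{t:F(t)\ge u\}$. The variables $U_i,V_j$ are independent and uniform on $(0,1)$, the $\epsilon_i$ are independent random signs, and $H=\mathbf 1_{(0,\infty)}$. Throughout, $\mathcal H$ is a finite class of bounded measurable score functions on a space $\mathcal X$.

## 2 Differences of weighted areas

We observe independent negative instances $X_1,\dots,X_m\sim\mu_0$ and positive instances $X'_1,\dots,X'_n\sim\mu_1$, where $\mu_0,\mu_1$ are probability measures. This is the model of [17] conditioned on the labels. For convenience we assume $m\ge n\ge2$.

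Let $\ell:\mathbb R\to[0,1]$ be nondecreasing, and let $Q_{0,h}$ and $Q_{1,h}$ be the quantile functions of $h(X_1)$ and $h(X_1')$. Define

$$k_h(x,x')=\ell(h(x')-h(x)),\qquad k_h^\circ(u,v)=\ell(Q_{1,h}(v)-Q_{0,h}(u)),\qquad r_h(u)=\int_0^1k_h^\circ(u,v)\,dv .$$

For $\ell=H$ the value $r_h(u)$ is the height of the ROC curve at the false positive rate $1-u$. The weighted area and its plug-in estimator are

$$A_W(h)=\int_0^1r_h(u)W(u)\,du,\qquad \hat A_W(h)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n w_i\,\ell\big(h(X_j')-t_{(i)}\big). \tag{1}$$

Here $t_{(1)}\le\dots\le t_{(m)}$ are the ordered values $h(X_i)$, and $w_i=m\int_{(i-1)/m}^{i/m}W$.

If the negative scores have no atoms, $A_W$ is the functional $f_{W,\ell}$ of [17]. In general (1) spreads an atom over the ranks which it occupies, as does the Stieltjes integral in the supplement of [17]. The persistent bias in Proposition 1 of that paper comes from a different treatment of atoms. Our lower bounds use negative scores without atoms, so they apply to either definition.

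Fix a reference score $h_0\in\mathcal H$. The error made in comparing $h$ with $h_0$ is

$$\Delta_W(h)=\big(\hat A_W(h)-\hat A_W(h_0)\big)-\big(A_W(h)-A_W(h_0)\big).$$

### 2.1 Uniform bounds

With $U_{(1)}\le\dots\le U_{(m)}$ the order statistics of $U_1,\dots,U_m$, define the roughness of $W$ by

$$\rho_m(W)^2=\frac1m\sum_{i=1}^m\mathbb E\big(W(U_{(i)})-w_i\big)^2 .$$

The following estimate is proved in Appendix A.

**Proposition 1** *For every bounded measurable function $G$ on $[0,1]$,*

$$\rho_m(W)\le2\|W-G\|_2+\sqrt{3\mathcal D(G)/m}.$$

*In particular $\rho_m(W)^2\le3\mathcal D(W)/m$.*

**Theorem 2** *For every weight $W$, every function $c:\mathcal H\to\mathbb R$, every $\lambda>0$ and either sign,*

$$\mathbb E\max_{h}\Big[\pm\Delta_W(h)-\lambda\|r_h-r_{h_0}\|_2^2-c(h)\Big]\le\mathbb E\max_h\Big[\frac8n\sum_{i=1}^n\epsilon_ik_h(X_i,X_i')-c(h)\Big]+\frac{\rho_m(W)^2}{4\lambda}.$$

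**Remarks.**

1. Taking $c=0$ and optimizing $\lambda$ gives
$$\mathbb E\max_h\pm\Delta_W(h)\le\frac8n\,\mathbb E\max_h\sum_{i=1}^n\epsilon_ik_h(X_i,X_i')+\rho_m(W)\max_h\|r_h-r_{h_0}\|_2 .$$
Both terms vanish for $\mathcal H=\{h_0\}$, and the roughness does not multiply the complexity.

2. If $\ell$ is Lipschitz, contraction bounds the Rademacher average by $\|\ell\|_{Lip}$ times the sum of the Rademacher averages of $\mathcal H$ under $\mu_0$ and $\mu_1$.

3. The cardinality of $\mathcal H$ does not appear, so the bound extends to countable classes by monotone convergence.

### 2.2 Selection

From now on $\ell=H$, except in the proof of Theorem 2. Let $h^*$ maximize $A_W$ and let $\hat h$ maximize $\hat A_W$ over $\mathcal H$. The regret of $h$ is $\mathcal E(h)=A_W(h^*)-A_W(h)$.

As in [7] and [5], scores are compared through their placement values

$$p_{0,h}(x)=\int k_h(x,x')\,d\mu_1(x'),\qquad p_{1,h}(x')=\int k_h(x,x')\,d\mu_0(x).$$

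For $y\in\{0,1\}$ let $d_y(h,h')$ be the distance of $p_{y,h}$ and $p_{y,h'}$ in $L_2(\mu_y)$, and set $d^2=d_0^2+d_1^2$. The growth condition with constants $b\ge1$ and $\beta\in(0,1]$ is

$$d(h,h^*)^2\le b\,\mathcal E(h)^\beta\quad\text{for all }h\in\mathcal H. \tag{2}$$

**Theorem 3** *Let $W$ be any weight, $N\ge 2$ and $|\mathcal H|\le N$. If (2) holds, then*

$$\mathbb E\,\mathcal E(\hat h)\le\Big(\frac{80\,b\ln N}{n}+4b\,\rho_m(W)^2\Big)^{1/(2-\beta)}.$$

To show that the roughness term is unavoidable, fix $\beta=1$ and $b\ge2/\bar W$, and define the minimax regret

$$\mathfrak M=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\tilde h}\ \sup_{\mu_0,\mu_1}\ \mathbb E\,\mathcal E(\tilde h).$$

The infimum runs over all rules which select a member of $\mathcal H$ from the data. The inner supremum runs over all laws satisfying (2). The sign $\asymp$ means equality up to positive factors depending only on $W$ and $b$.

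**Theorem 4** *Let $W$ be a weight of bounded variation.*

*(i) For $m\le N\le2^n$,*

$$\mathfrak M\asymp\frac{\ln N}n+\rho_m(W)^2 .$$

*(ii) If $W$ is Lipschitz in neighbourhoods of $0$ and $1$, then this holds for all $2\le N\le2^n$, and $\rho_m(W)$ may be replaced by $\omega(W,m^{-1/2})$.*

The next result does not require bounded variation.

**Theorem 5** *Let $W$ be any weight, fix $N\ge2$ and let $m=n\to\infty$.*

*(i) If $\mathcal D(W)<\infty$, then $\mathfrak M=O(1/n)$.*

*(ii) If $W\notin H^1(a,1-a)$ for some $a\in(0,1/2)$, then $n\,\mathfrak M\to\infty$.*

*In particular, if $W$ is Lipschitz near $0$ and $1$, then $\mathfrak M=O(1/n)$ if and only if $W\in H^1(0,1)$.*

**Remarks.**

1. Every exponent between $1/2$ and $1$ occurs. Let $W(u)=(u-1/2)^\gamma\mathbf 1_{(1/2,1]}(u)$, $m=n$ and $N=2$. By Theorem 4 (ii) the minimax regret has order $n^{-1/2-\gamma}$ for $0\le\gamma<1/2$, order $(\ln n)/n$ for $\gamma=1/2$, and order $1/n$ for $\gamma>1/2$.

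2. Nowhere differentiable weights exist in every Hölder class of order less than one. By Theorem 5 (ii) they exclude the rate $1/n$, even for two scores.

3. If the edges of a window are replaced by linear ramps of width $\eta$, Proposition 1 gives $\rho_m^2\le3/(2\eta m)$. Using only the Lipschitz constant would give the order $1/(\eta^2m)$.

4. The roughness term depends only on the number of negative instances.

## 3 Proofs

We first prove the comparison inequality and deduce the upper bounds. The lower bounds follow in Section 3.4, with two technical steps deferred to the appendix.

### 3.1 A comparison inequality for monotone statistics

Let $\xi_1,\dots,\xi_k$ be independent bounded random vectors $\xi_i=(\xi_{i,h})_{h\in\mathcal H}$, and let $F_{i,h}$ and $Q_{i,h}$ be the distribution and quantile functions of $\xi_{i,h}$. Write

$$\xi_h=(\xi_{1,h},\dots,\xi_{k,h}),\qquad\xi_h^\circ=(Q_{1,h}(U_1),\dots,Q_{k,h}(U_k)).$$

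For each $h$ these two vectors have the same law.

**Theorem 6** *Let $f_h,g_h:\mathbb R^k\to\mathbb R$, $h\in\mathcal H$, be bounded and measurable. Suppose that in each coordinate they are either all nondecreasing or all nonincreasing. Then*

$$\mathbb E\max_hf_h(\xi_h)+\mathbb E\min_hg_h(\xi_h^\circ)\le\mathbb E\max_h\,(f_h+g_h)(\xi_h).$$

**Proof.** Replacing $\xi_i$ by $-\xi_i$ and $U_i$ by $1-U_i$ where necessary, we may assume that all functions are nondecreasing in all coordinates. Order $\mathcal H$ linearly, let $\check h$ be the last maximizer of $f_h(\xi_h)$, and put $R_i=F_{i,\check h}(\xi_{i,\check h})$, which is almost surely positive. The function

$$\Psi(u)=\min_hg_h(Q_{1,h}(u_1),\dots,Q_{k,h}(u_k))$$

is nondecreasing on $(0,1]^k$. Since $Q(F(t))\le t$,

$$\max_h(f_h+g_h)(\xi_h)\ge\max_hf_h(\xi_h)+g_{\check h}(\xi_{\check h})\ge\max_hf_h(\xi_h)+\Psi(R).$$

It therefore suffices to couple $R$ with $U=(U_1,\dots,U_k)$ so that $U\le R$ coordinatewise.

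Let $S=\{0,\dots,M-1\}$, draw independent copies $\xi_i^z$ of $\xi_i$ for $z\in S$, and hold them fixed. For $s\in S^k$ let $h_s$ be the last maximizer for the sample $(\xi_1^{s_1},\dots,\xi_k^{s_k})$, and let $v_s$ be the maximal value. Define sets and polynomials

$$B_i(s)=\{z\in S\setminus\{s_i\}:\xi^z_{i,h_s}\le\xi^{s_i}_{i,h_s}\},\qquad P_s(y)=\prod_{i=1}^k\prod_{z\in B_i(s)}(y_i-z).$$

Clearly $P_s(s)\neq0$. Suppose that $P_s(s')\ne0$ and $s'\ne s$. Then $\xi^{s'_i}_{i,h_s}>\xi^{s_i}_{i,h_s}$ whenever $s_i'\neq s_i$, so monotonicity gives $v_{s'}\ge v_s$. If equality holds, $h_s$ is also a maximizer at $s'$, so $h_{s'}\ge h_s$. Hence the triple

$$\Big(v_s,\ h_s,\ \sum_i\xi^{s_i}_{i,h_s}\Big)$$

increases strictly in the lexicographic order when $s$ is replaced by $s'$. After sorting by this triple, the matrix $(P_s(s'))$ is triangular with nonzero diagonal. The $M^k$ polynomials $P_s$ are thus linearly independent.

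They lie in the span of the $M^k$ monomials $y^\alpha$, $\alpha\in S^k$, so their coefficient matrix is invertible. A nonzero term of its determinant gives a bijection $\alpha:S^k\to S^k$ such that $y^{\alpha(s)}$ occurs in $P_s$. In particular

$$\alpha_i(s)\le|B_i(s)|\quad\text{for all }s\text{ and }i. \tag{3}$$

We choose $\alpha$ as a function of the finitely many sets $B_i(s)$, which makes it measurable.

Now let $s$ be uniform on $S^k$ and independent of the copies. Then $\alpha(s)$ is uniform on $S^k$, so $\alpha(s)/M$ converges in law to $U$ as $M\to\infty$. The selected sample has the law of $(\xi_1,\dots,\xi_k)$, and given this sample $|B_i(s)|$ is binomial with parameters $M-1$ and $R_i$. So $(|B_i(s)|/M)_i$ converges in law to $R$. By (3), any weak limit point of the joint laws on $[0,1]^{2k}$ is the required coupling. ∎

### 3.2 Reduction to common ranks

Let $Z_W=\hat A_W-A_W$. A superscript $\circ$ indicates that $h(X_i)$ and $h(X_j')$ have been replaced by $Q_{0,h}(U_i)$ and $Q_{1,h}(V_j)$ for every $h$.

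Both $Z_W(h)$ and $Z_{1-W}(h)$ are nonincreasing in the negative scores and nondecreasing in the positive scores, and their sum is $Z_1(h)$. Given penalties $c_0,c':\mathcal H\to\mathbb R$, apply Theorem 6 to

$$f_h=\pm Z_W(h)-c_0(h)-c'(h),\qquad g_h=\pm Z_{1-W}(h)+c'(h).$$

Using the identity $\mathbb EZ_W(h_0)=\mathbb EZ_1(h_0)-\mathbb EZ^\circ_{1-W}(h_0)$, we obtain

$$\mathbb E\max_h[\pm\Delta_W-c_0-c']\le\mathbb E\max_h[\pm\Delta_1-c_0]+\mathbb E\max_h[\mp\Delta^\circ_{1-W}-c']. \tag{4}$$

The first term on the right concerns the unweighted AUC. In the second, the ranks no longer depend on $h$. Let $\hat W_i=w_l$ if $U_i=U_{(l)}$, and put

$$e_i=W(U_i)-\hat W_i,\qquad q_h=k_h^\circ-k_{h_0}^\circ,\qquad\bar q_h=r_h-r_{h_0}.$$

Then $|e_i|\le1$ and $\mathbb E\frac1m\sum_ie_i^2=\rho_m(W)^2$. Moreover $\Delta^\circ_{1-W}=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1(h)&=\frac1{mn}\sum_{i,j}(1-\hat W_i)\big(q_h(U_i,V_j)-\bar q_h(U_i)\big),\\
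T_2(h)&=\frac1m\sum_i(1-W(U_i))\,\bar q_h(U_i)-\int_0^1(1-W)\bar q_h,\\
T_3(h)&=\frac1m\sum_ie_i\,\bar q_h(U_i).
\end{aligned}$$

By (4) we may divide a penalty among $\Delta_1,T_1,T_2,T_3$ in any way and bound the four expected maxima separately.

### 3.3 Proofs of the upper bounds

**Proof.** (Theorem 2) Put

$$\mathcal R=\mathbb E\max_h\Big[\frac2n\sum_{i=1}^n\epsilon_ik_h(X_i,X_i')-\frac{c(h)}4\Big],$$

and define $\mathcal R^\circ$ in the same way with $k_h^\circ(U_i,V_i)$. Subtracting the kernel of $h_0$ changes neither quantity.

We have $\mathcal R^\circ\le\mathcal R$, by the extremal property of comonotone couplings [22]. Indeed, with all other variables fixed, the maximum has the form $\max_h\psi_h(h(X_i))$, where the $\psi_h$ are monotone in a common direction. Replacing $h(X_i)$ by $Q_{0,h}(U_i)$ preserves the probability of each event $\{\psi_h>t\}$ and makes these events nested. So it cannot increase the probability of their union. We do this for each $X_i$ and $X_i'$ in turn.

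We use symmetrization and contraction with an offset (see [18]). If the $\zeta_j$ are independent, the $\phi_{h,j}$ are bounded, and the maps $\theta_j:\mathbb R\to\mathbb R$ are 1-Lipschitz and possibly depend on $\zeta_j$, then

$$\mathbb E\max_h\Big[\frac1n\sum_{j=1}^n\big(\theta_j(\phi_{h,j}(\zeta_j))-\mathbb E\theta_j(\phi_{h,j}(\zeta_j))\big)-\frac{c(h)}4\Big]\le\mathbb E\max_h\Big[\frac2n\sum_{j=1}^n\epsilon_j\phi_{h,j}(\zeta_j)-\frac{c(h)}4\Big]. \tag{5}$$

An average over all pairs $(i,j)$ is the mean, over injections $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$, of the averages over the pairs $(\pi(j),j)$ [11]. This includes averages which depend on $i$ alone. By convexity of the maximum it suffices to treat one injection at a time. We give each of the four terms the penalty $c/4$.

For $\Delta_1$, (5) gives the bound $\mathcal R$. For $T_1$ we condition on $U_1,\dots,U_m$ and remove the factors $1-\hat W_i$ by (5), which gives $\mathcal R^\circ$. For $T_2$ we remove the factors $1-W(U_i)$ by (5). Since $\bar q_h(U_i)=\mathbb E[q_h(U_i,V_j)\mid U_i]$, Jensen's inequality again gives $\mathcal R^\circ$.

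For $T_3$ let $\Theta(x)=\max_{|e|\le1}(ex-e^2/(4\lambda))$. This function is 1-Lipschitz and at most $\lambda x^2$, so

$$|T_3(h)|-\lambda\|\bar q_h\|_2^2\le\frac1m\sum_i\big(\Theta(\bar q_h(U_i))-\mathbb E\Theta(\bar q_h(U_i))\big)+\frac1{4\lambda m}\sum_ie_i^2 .$$

The first sum is treated like $T_2$, and the second has expectation $\rho_m(W)^2/(4\lambda)$. The total is at most $4\mathcal R+\rho_m(W)^2/(4\lambda)$, as claimed. ∎

**Proof.** (Theorem 3) Take $h_0=h^*$ and abbreviate $d_y=d_y(h,h^*)$. We show that for $0<\lambda\le1/8$

$$\mathbb E\max_h\big[\Delta_W(h)-4\lambda\, d(h,h^*)^2\big]\le\frac\varepsilon\lambda,\qquad\varepsilon:=\frac{5\ln N}n+\frac{\rho_m(W)^2}4. \tag{6}$$

If $\zeta_1,\dots,\zeta_k$ are iid, $|\phi_h|\le1$ and $0<\lambda\le1$, then

$$\mathbb E\max_h\Big[\pm\frac1k\sum_j(\phi_h(\zeta_j)-\mathbb E\phi_h)-\lambda\,\mathbb E\phi_h^2\Big]\le\frac{\ln N}{\lambda k}. \tag{7}$$

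This holds because $e^x\le1+x+x^2$ for $x\le1$, so the exponential of $\lambda k$ times each bracket has expectation at most one.

Let $\tilde q_h(v)=\int_0^1q_h(u,v)\,du$. The functions $r_h$ and $v\mapsto\int_0^1k_h^\circ(u,v)\,du$ are monotone rearrangements of $p_{0,h}$ and $p_{1,h}$. Rearrangement does not increase $L_2$-distances, so $\|\bar q_h\|_2\le d_0$ and $\|\tilde q_h\|_2\le d_1$.

Let $K$ be the maximum over $h$ of the Kolmogorov distance between the empirical and the true law of the $h(X_i)$. Let $K^\circ$ be this distance for the $U_i$. Each single distance exceeds $t$ with probability at most $2e^{-2mt^2}$ [15]. Hence $\mathbb EK^2$ and $\mathbb E(K^\circ)^2$ are at most $(1+\ln 2N)/(2m)\le2(\ln N)/m$.

Write $\Delta_1=T_4+T_5$. Here $T_4$ is the average over the $X_j'$ of

$$\phi_h(x')=\frac1m\sum_i(k_h-k_{h^*})(X_i,x'),$$

centered given the $X_i$, and $T_5$ is the centered average of $(p_{0,h}-p_{0,h^*})(X_i)$. The second moments needed in (7) are bounded as follows.

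- For $T_2$ and $T_5$ they are at most $d_0^2$.
- For $T_4$ we have $|\phi_h|\le|p_{1,h}-p_{1,h^*}|+2K$, so the conditional second moment is at most $2d_1^2+8K^2$.
- Given the $U_i$, the term $T_1$ is the centered average over the $V_j$ of $\phi_h(v)=\frac1m\sum_i(1-\hat W_i)q_h(U_i,v)$. Since $\ell=H$, the function $|q_h(\cdot,v)|$ is the indicator of an interval of length $|\tilde q_h(v)|$. So $|\phi_h|\le|\tilde q_h|+2K^\circ$, and the conditional second moment is at most $2d_1^2+8(K^\circ)^2$.

By (7), these four terms use the penalty $\lambda(2d_0^2+4d_1^2)$ and contribute at most $(4/\lambda+32\lambda)(\ln N)/n$. Finally

$$|T_3(h)|\le\frac\lambda m\sum_i\bar q_h(U_i)^2+\frac1{4\lambda m}\sum_ie_i^2 .$$

Apply (7) with parameter $1$ to $\bar q_h^{\,2}$. It shows that $T_3$, with the penalty $2\lambda d_0^2$, contributes at most $\lambda(\ln N)/m+\rho_m(W)^2/(4\lambda)$. Since $33\lambda\le1/\lambda$, this proves (6).

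Let $x=\mathbb E\,\mathcal E(\hat h)$, which we may assume to lie in $(0,1]$. We have $\mathcal E(\hat h)\le\Delta_W(\hat h)$, so (2), (6) and Jensen's inequality give $x\le4\lambda bx^\beta+\varepsilon/\lambda$. The choice $\lambda=x^{1-\beta}/(8b)$ yields $x^{2-\beta}\le16b\varepsilon$. ∎

### 3.4 Proofs of the lower bounds

We use Assouad's lemma [23] in the following form. Let the laws of the data be indexed by $\theta\in\{0,1\}^J$, and suppose that changing one coordinate of $\theta$ changes the probability of any event by at most $1/2$. If the decision $\sigma\in\{0,1\}^J$ has loss $\sum_{j:\sigma_j\ne\theta_j}\lambda_j$ with $\lambda_j\ge 0$, then every rule has expected loss at least $\frac14\sum_j\lambda_j$ for some $\theta$.

The first term in Theorem 4 comes from a standard construction. Let $k=\lfloor\log_2N\rfloor\le n$. The negative instances are uniform on $[0,1]$, and every score is the identity there. The positive law gives mass $1/(2n)$ to each of the points $(j,\theta_j)$, $j\le k$, and the remaining mass to one further point. The score $h_\sigma$ equals $-1$ at the points $(j,1-\sigma_j)$, and equals $2$ at the points $(j,\sigma_j)$ and at the further point.

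With $p=|\{j:\sigma_j\ne\theta_j\}|/(2n)$ we get $\mathcal E(h_\sigma)=\bar Wp$ and $d(h_\sigma,h_\theta)^2=p^2+p\le b\,\mathcal E(h_\sigma)$. The samples for neighbouring $\theta$ can be coupled to agree with probability at least $1/2$. Therefore

$$\mathfrak M\ge\frac{\bar W\lfloor\log_2N\rfloor}{8n}. \tag{8}$$

The second term arises because the data cannot detect a small shift in the ranks of the negative instances. The next proposition, proved in Appendix B, turns such shifts into regret.

**Proposition 7** *Let $I_j$, $j\in J$, be closed intervals, where $2^{|J|}\le N$. Suppose that their $a_j$-neighbourhoods $I_j^+$ are disjoint subsets of $[0,1]$, and let $0<t_j\le\frac14\min\{a_j,\sqrt{a_j/m}\}$. Let $\psi_j:[0,1]\to\mathbb R$ vanish outside $I_j$, and put*

$$\gamma_j=\int_{I_j}\psi_j(x)\big(W(x+t_j)-W(x)\big)dx .$$

*If $\sum_j\mathrm{Var}(\psi_j)\le\bar W/8$ and $\|\psi_j\|_2^2\le\bar W\gamma_j/30$ for all $j$, then $\mathfrak M\ge\frac18\sum_j\gamma_j$.*

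To relate the shifts to $\rho_m$, let $L=\lfloor\log_2m\rfloor$ and $\delta_j=2^{-|j|-1}$. Set $x_j=\delta_j$ for $j\le0$ and $x_j=1-\delta_j$ for $j\ge0$. For $|j|<L$ define

$$I_j=[x_{j-1},x_{j+1}],\qquad s_j=\frac1{32}\sqrt{\delta_j/m},\qquad\omega_j^2=\sup_{0<t\le s_j}\int_{I_j}(W(x+t)-W(x))^2dx .$$

The following lemma is proved in Appendix C.

**Lemma 8** *There is an absolute constant $C$ such that $\rho_m(W)^2\le C\big(\sum_{|j|<L}\omega_j^2+1/m\big)$.*

**Proof.** (Theorem 4) The upper bound is Theorem 3. For the lower bound take $a_j=\delta_j/8$. Since $\delta_j\ge1/m$, every $t_j\le s_j$ is admissible in Proposition 7.

For $j<0$ we have $I_j^+=[3\delta_j/8,17\delta_j/8]$. The intervals for $j>0$ are their mirror images, and $I_0^+=[3/16,13/16]$. So the $I_j^+$ are disjoint if the indices $j\in J$ lie in one residue class modulo $3$. Such a set $J$ has at most $L$ elements.

Choose $t_j$ attaining at least half of the supremum defining $\omega_j^2$, and let

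$$\psi_j=\eta\,\big(W(\cdot+t_j)-W\big)\mathbf 1_{I_j},\qquad\eta=\frac{\bar W}{32(1+\mathrm{Var}(W))}.$$

Then $\|\psi_j\|_2^2=\eta\gamma_j$ and $\gamma_j\ge\eta\omega_j^2/2$. Also $\mathrm{Var}(\psi_j)$ is at most $4\eta$ times the variation of $W$ on $I_j^+$. Proposition 7 gives

$$\mathfrak M\ge\frac\eta{16}\sum_{j\in J}\omega_j^2\qquad\text{whenever }2^{|J|}\le N. \tag{9}$$

(i) If $N\ge m$, we may take for $J$ a residue class which carries at least a third of $\sum_j\omega_j^2$. Lemma 8 and (8) complete the proof.

(ii) Choose $j_0\ge2$ so that $W$ is Lipschitz within distance $3\delta_{j_0}$ of the endpoints, and put $\omega_*=\max_j\omega_j$. Then $\sum_{|j|>j_0}\omega_j^2=O(1/m)$, so Lemma 8 gives $\rho_m(W)^2=O(\omega_*^2+1/m)$. Using (8), and (9) with a single index, we find for all $2\le N\le 2^n$

$$\mathfrak M\asymp\frac{\ln N}n+\omega_*^2\asymp\frac{\ln N}n+\rho_m(W)^2 .$$

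Clearly $\omega_*\le\omega(W,m^{-1/2})$. Conversely, once $L>j_0$, subadditivity of the modulus gives

$$\omega(W,m^{-1/2})^2=O\big(\omega(W,s_{j_0})^2\big)=O(\omega_*^2+1/m).$$

For the last step, split the integral into the intervals $I_j$ with $|j|\le j_0$ and the two remaining pieces, on which $W$ is Lipschitz. The finitely many $m$ with $L\le j_0$ affect only the constants. ∎

**Proof.** (Theorem 5) Part (i) follows from Theorem 3 and Proposition 1.

Under the assumption of (ii), the functional $\psi\mapsto-\int\psi'W$ is unbounded in the $L_2$-norm on smooth functions supported in $(a,1-a)$. Fix such a $\psi$ with $\|\psi\|_2=1$ and $B:=-\int\psi'W>0$, and let $t=\frac14\sqrt{a/n}$. For large $n$,

$$\int\psi(x)(W(x+t)-W(x))\,dx=\int(\psi(x-t)-\psi(x))W(x)\,dx\ge tB/2 .$$

Apply Proposition 7 to the single interval $[a,1-a]$, with $a_1=a$, $t_1=t$ and $\psi_1=(\bar WtB/60)\,\psi$. The condition on $\|\psi_1\|_2$ follows from the last display, and $\mathrm{Var}(\psi_1)\to0$. So $\mathfrak M\ge\bar Wt^2B^2/960$ for large $n$. Since $t^2=a/(16n)$ and $B$ can be arbitrarily large, $n\,\mathfrak M\to\infty$. ∎

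## 4 Conclusion

The smoothness of the weight determines how well similar scores can be compared. Under quadratic growth its cost is the additive term $\rho_m(W)^2$, and a square integrable derivative takes the place of the Lipschitz condition as the requirement for the rate $1/n$.

The upper bounds hold in expectation, and the lower bounds concern rules which select from the given class. We have not determined the exact rate for every weight of unbounded variation, for rough weights with $\beta<1$, or for small classes when the roughness accumulates at an endpoint.

## References

[1] N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory A* 40, 1985.

[2] D. Bartl and S. Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

[3] M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

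[4] S. Clémençon, M. Limnios and N. Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943, 2021.

[5] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.

[6] S. Clémençon and N. Vayatis. Ranking the best instances. *JMLR* 8, 2007.

[7] E. DeLong, D. DeLong and D. Clarke-Pearson. Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. *Biometrics* 44, 1988.

[8] Z. Ditzian and V. Totik. *Moduli of Smoothness*. Springer, 1987.

[9] P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.

[10] J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 1961.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

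[12] A. Kumagai, T. Iwata, T. Nishiyama, H. Takahashi, K. Adachi and Y. Fujiwara. Partial AUC maximization from positive-unlabeled data. arXiv:2610.00284, 2026.

[13] J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.

[14] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[16] A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.

[17] A. Maurer and M. Pontil. Estimating weighted areas under the ROC curve. *NeurIPS*, 2020.

[18] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

[19] G. Moshkovitz and A. Shapira. Exact bounds for some hypergraph saturation problems. *J. Combin. Theory B* 111, 2015.

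[20] H. Narasimhan and S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. *Neural Computation* 29, 2017.

[21] S. Stigler. The asymptotic distribution of the trimmed mean. *Ann. Statist.* 1, 1973.

[22] A. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8, 1980.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Proof of Proposition 1

The definition of $\rho_m$ extends to a seminorm on $L_2$ with $\rho_m(G)\le2\|G\|_2$. It therefore suffices to show $\rho_m(G)^2\le3\mathcal D(G)/m$ when $\mathcal D(G)<\infty$.

Let $\Gamma(u)=U_{(\lceil mu\rceil)}$. The inequalities of Jensen and Cauchy–Schwarz give

$$\rho_m(G)^2\le\mathbb E\int_0^1\big(G(u)-G(\Gamma(u))\big)^2du\le\int_0^1G'(s)^2\kappa(s)\,ds,$$

where

$$\kappa(s)=\mathbb E\int_0^1|u-\Gamma(u)|\,\mathbf 1\{s\text{ lies between }u\text{ and }\Gamma(u)\}\,du .$$

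Fix $s$ and let $T$ be the fraction of the $U_i$ in $[0,s]$. Up to null sets, $s$ lies between $u$ and $\Gamma(u)$ exactly when $u$ lies between $s$ and $T$. Given $T$, the points on either side of $s$ are uniformly distributed there. Hence for $s<u\le T$

$$\mathbb E[s-\Gamma(u)\mid T]=s\,\frac{mT+1-\lceil mu\rceil}{mT+1}\le T-u+\frac1m ,$$

and for $T<u<s$

$$\mathbb E[\Gamma(u)-s\mid T]=(1-s)\frac{\lceil mu\rceil-mT}{m-mT+1}\le u-T+\frac1m .$$

In both cases $\mathbb E[\,|u-\Gamma(u)|\mid T]\le|T-s|+1/m$. Since $\mathbb E|T-s|\le2s(1-s)$,

$$\kappa(s)\le\mathbb E(T-s)^2+\frac{\mathbb E|T-s|}m\le\frac{3s(1-s)}m .$$ ∎

## B Proof of Proposition 7

**The laws.** Let $\mathcal X$ consist of two copies of $[0,1]$. The positive instances are uniform on one copy. On the other, the negative instances have the distribution function

$$F_\theta(x)=x+\sum_j\theta_jt_j\varphi_j(x),\qquad\theta\in\{0,1\}^J,$$

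where $\varphi_j$ equals $1$ on $I_j$, vanishes outside $I_j^+$ and is linear in between. The density lies in $[3/4,5/4]$ and equals $1$ on each $I_j$.

The $\chi^2$-divergence of the law with $\theta_j=1$ from its neighbour with $\theta_j=0$ is $2t_j^2/a_j\le1/(8m)$. The Kullback–Leibler divergence of the samples is thus at most $1/8$, and Pinsker's inequality verifies the hypothesis of Assouad's lemma.

**The scores.** Define constants

$$c_j=\frac1{2\bar W}\int_{I_j}\psi_j(x)\big(W(x)+W(x+t_j)\big)dx .$$

Then $|c_j|\le\|\psi_j\|_1/\bar W\le\mathrm{Var}(\psi_j)/\bar W$. Let $v_j(x)$ be the variation of $\psi_j$ on $[0,x]$. For $\sigma\in\{0,1\}^J$ let $h_\sigma$ be the identity on the positive copy, and on the negative copy let it equal

$$g_\sigma(x)=\frac{1+x}4+\sum_j\big(v_j(x)-\sigma_j\psi_j(x)+\sigma_jc_j\big).$$

Each $v_j-\sigma_j\psi_j$ is nondecreasing with values in $[0,2\mathrm{Var}(\psi_j)]$. So $g_\sigma$ takes values in $[1/8,7/8]$, and $g_\sigma(x)-x/4$ is nondecreasing.

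**The regret.** Since $g_\sigma$ is strictly increasing, under $\theta$ we have

$$A_W(h_\sigma)=\int_0^1(1-g_\sigma)\,W(F_\theta)\,dF_\theta=C_\theta+\sum_j\sigma_j\big(\theta_j-\tfrac12\big)\gamma_j ,$$

with $C_\theta$ independent of $\sigma$. The $\gamma_j$ are nonnegative by hypothesis. Hence $h_\theta$ is optimal, and with $S=\{j:\sigma_j\ne\theta_j\}$,

$$\mathcal E(h_\sigma)=\frac12\sum_{j\in S}\gamma_j . \tag{10}$$

**The growth condition.** The $\psi_j$ have disjoint supports, so $\sum_{S}|c_j|\le\bar W^{-1}(\sum_S\|\psi_j\|_2^2)^{1/2}$. Therefore

$$\|g_\sigma-g_\theta\|_2^2\le\frac4{\bar W^2}\sum_{j\in S}\|\psi_j\|_2^2 .$$

Let $g_\sigma^-(y)$ be the Lebesgue measure of $\{x:g_\sigma(x)<y\}$. This function is 4-Lipschitz and satisfies $g_\sigma^-(g_\sigma(x))=x$. Let $\Omega\subset[0,1]^2$ be the region between the graphs of $g_\sigma$ and $g_\theta$. Integrating over its horizontal and its vertical sections gives

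$$\|g_\sigma^--g_\theta^-\|_2^2=2\iint_\Omega|x-g_\theta^-(y)|\,dx\,dy\le8\iint_\Omega|g_\theta(x)-y|\,dx\,dy=4\|g_\sigma-g_\theta\|_2^2 .$$

The placement values are $p_{0,h_\sigma}=1-g_\sigma$ and $p_{1,h_\sigma}=F_\theta\circ g_\sigma^-$. Thus

$$d(h_\sigma,h_\theta)^2\le\Big(\frac54+\frac{25}4\Big)\|g_\sigma-g_\theta\|_2^2\le\frac{30}{\bar W^2}\sum_{j\in S}\|\psi_j\|_2^2\le\frac2{\bar W}\,\mathcal E(h_\sigma).$$

So (2) holds with $\beta=1$, and Assouad's lemma applied to (10) gives the conclusion. ∎

## C Proof of Lemma 8

For $|j|<L$ define $G_j(x)=s_j^{-1}\int_0^{s_j}W(x+t)\,dt$ on $I_j$. Then

$$\int_{I_j}(W-G_j)^2\le\omega_j^2,\qquad\int_{I_j}(G_j')^2\le\omega_j^2/s_j^2 .$$

Set $G_{\pm L}=0$. Let $\chi_j$, $|j|\le L$, be the piecewise linear partition of unity with nodes $x_j$, where $\chi_{-L}=1$ on $[0,x_{-L}]$ and $\chi_L=1$ on $[x_L,1]$. Put $G=\sum_j\chi_jG_j$. Since $\sum_j\chi_j'=0$,

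$$W-G=\sum_j\chi_j(W-G_j),\qquad G'=\sum_j\big(\chi_jG_j'+\chi_j'(G_j-W)\big).$$

At almost every point at most two terms of each sum are nonzero. Up to a factor $2$, we may therefore bound the contribution of each index to $\|W-G\|_2^2+\mathcal D(G)/m$ separately.

For $|j|<L$ the function $\chi_j$ is supported on $I_j$, where $u(1-u)\le2\delta_j$ and $|\chi_j'|\le2/\delta_j\le1/s_j$. The contribution is at most

$$\omega_j^2+\frac{2\delta_j}m\cdot\frac{4\omega_j^2}{s_j^2}=(1+2^{13})\,\omega_j^2 .$$

The functions $\chi_{\pm L}$ are supported within distance $2/m$ of an endpoint and satisfy $|\chi_{\pm L}'|\le2m$. Each contributes at most $2/m+16/m$. Proposition 1 now gives the lemma. ∎
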